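# Low-Rank DTR Bandits with Delayed Feedback: Learning the Features and the Regime in Nearly One Course of Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

When a dynamic treatment regime (DTR) is learned online, new patients arrive while earlier ones are still in treatment. We ask how much calendar time and regret this delay must cost when treatment has $M$ stages. If each patient's regime is fixed at entry, a trial of polynomial size needs nearly $M$ full courses of treatment. We show that $1+\eta$ courses suffice, for any fixed $\eta>0$, if patients already in treatment may be reassigned. This holds in every low-rank model, with arbitrarily many states and with the features known only to lie in a finite class $\Psi$. For rank $d$ and $K$ arms, our design finds an $\varepsilon$-optimal regime from $(dKM)^{O(1/\eta)}\varepsilon^{-O(1)}\log(2|\Psi|)$ patients, and $d^{\Omega(1/\eta)}$ patients are necessary. With known features, delay adds only $(1+\eta)D$ to the regret, where $D$ is the number of patients in treatment at one time. The leading constant 1 is sharp, whereas earlier bounds are of order $dMD$. Under margin and diversity conditions with margin exponent at least one, the remaining regret is polylogarithmic.

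## 1 Introduction

A dynamic treatment regime chooses each of a patient's treatments in light of the response to the earlier ones (Murphy, 2003). Hu and Kallus (2020) introduced the DTR bandit, in which such a regime is learned while patients are being treated. They noted that later stages take place after new patients have arrived, and showed for two stages that this delay adds a separate term to the regret.

With many stages, delay can dominate everything else. To learn about stage $m$, we must steer patients to the relevant states at stage $m$, which requires having learned about stage $m-1$. The natural design therefore enrolls a fresh group for each stage. It lasts order $M^2$ periods, although one course of treatment lasts only $M$. Lower bounds for batched reinforcement learning (RL) appear to confirm that this is unavoidable.

Those bounds assume that a regime is fixed at entry. In a DTR bandit, however, a patient at stage 5 can benefit from what was just observed on a patient at stage 8. Whether this helps is not obvious. Past treatments cannot be undone, so each new discovery may leave most current patients on the wrong path, and such losses can multiply over the stages. If states never repeat and the features are unknown, it is not even clear which patients are on the same path.

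We prove three results.

1. **Duration.** In any low-rank model with unknown features, enrolling polynomially many patients over $\lceil\eta M\rceil$ consecutive periods and following them to the end yields a near-optimal regime (Theorem 1).
2. **Regret.** With known features, delay costs at most $(1+\eta)D$. It comes on top of $\sqrt T$ regret for $T$ patients, or faster rates under margin and diversity conditions (Theorem 2).
3. **Optimality.** The exponent $1/\eta$ and the coefficient of $D$ are necessary. The results fail if regimes are fixed at entry, or if low rank is replaced by mere sample-efficient learnability (Theorem 3).

### 1.1 Related Literature

**Delayed Feedback.** Hu and Kallus (2020) treat two stages with random delays, assuming linear $Q$-functions together with margin and diversity conditions in the style of Goldenshluger and Zeevi (2013). We take the delays to be deterministic and study the dependence on the number of stages. For linear Markov decision processes (MDPs), Yang et al. (2023) and Kuang et al. (2023) allow whole trajectories to be delayed. With total reward normalized to one, their delay terms are $\tilde O(dMD)$ and $\tilde O(d^2MD)$. These algorithms fix regimes at entry, and Theorem 3(c) shows that such algorithms must lose a factor of nearly $M$.

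**Batched and Concurrent RL.** Huang et al. (2022) prove that linear MDPs need $\tilde\Omega(M)$ deployments, and attain $O(M)$ under a reachability condition. Zhang et al. (2022) and Barnea et al. (2026) establish a similar threshold for tabular models. Each deployment takes a course of treatment. Dimakopoulou and Van Roy (2018) study concurrent agents that share data while acting, and identify the tension between adapting and remaining committed to a plan.

**Low-Rank Models.** Linear MDPs (Jin et al., 2020) have known features. Unknown features were studied by Agarwal et al. (2020) and, without a model for the next-state distributions, by Modi et al. (2024) and Mhammedi et al. (2023). We work in the latter setting, for which these algorithms deploy new regimes at least once per stage.

**Techniques.** We borrow the division into known and unknown transitions from Kearns and Singh (2002), model comparison through test functions from Sun et al. (2019), and the control of model error through the preceding transition from Agarwal et al. (2020). Entropy objectives for exploration appear in Hazan et al. (2019), and relative-entropy costs for altering dynamics in Todorov (2006). The final phase of our regret algorithm uses global optimism (Zanette et al., 2020); see Papini et al. (2021) for diversity conditions in linear MDPs. Our main ingredients are a potential shared by all cohorts in treatment, and a way to keep real cohorts close to a learned plan with only additive accumulation of error.

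### 1.2 Organization

Section 2 sets up the problem, Section 3 gives the algorithm, and Section 4 states the guarantees. Section 5 concludes. Appendix A reduces Theorem 1 to four propositions, and Appendix B contains the remaining proofs.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and use $C$ for universal constants. For a nonnegative measure $\rho$ on a finite set, $|\rho|$ is its mass and $\rho(f)=\sum_y\rho(y)f(y)$. We put $\mathrm{KL}(\rho\|\rho')=\sum_y\rho(y)\log(\rho(y)/\rho'(y))$, whether or not the measures are normalized.

## 2 The DTR Bandit Problem with Overlapping Units

### 2.1 Problem Setup

A unit passes through $M$ stages. At stage $m$ it has a state $S_m\in\mathcal S_m$ and receives an arm $A_m\in[K]$, where $K\ge2$. Write $Z_m=(S_m,A_m)$ for this pair. The unit then yields a reward $R_m\in[0,1]$ with mean $r_m(Z_m)$ and, if $m<M$, a next state with law $P_m(\cdot\mid Z_m)$. Given the current pairs, the outcomes of different units are independent of each other and of the past.

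The state sets are finite, but no bound depends on their size. We take $\mathcal S_1=\{s_1\}$, so random baseline covariates are included through a dummy first stage.

Time runs in periods. A unit entering in period $w$ receives its $m$-th arm in period $w+m-1$, and the outcome is seen at the end of that period. Units cannot be paused, reset or copied. Those entering in period $w$ form *cohort* $w$. A *design* chooses each arm using all data observed so far.

### 2.2 $Q$-Functions and Regret

The optimal value functions satisfy $Q_m=r_m+P_mV_{m+1}$ and $V_m=\max_aQ_m(\cdot,a)$, with $V_{M+1}=0$. Let $V^\pi$ be the expected total reward of a regime $\pi$. The regime is $\varepsilon$-optimal if $V^\pi\ge V_1(s_1)-\varepsilon$.

For any functions $Q'_m$, put $V'_m=\max_aQ'_m(\cdot,a)$, $V'_{M+1}=0$ and $\mathcal E_m=Q'_m-r_m-P_mV'_{m+1}$. Telescoping gives

$$V'_1(s_1)-V^\pi=\sum_m\mathbb E^\pi\big[V'_m(S_m)-Q'_m(Z_m)+\mathcal E_m(Z_m)\big].\tag{1}$$

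In the regret problem, $N$ units arrive in each period until $T$ have arrived, so up to $D=NM$ are in treatment at once. The regret $\mathrm{Reg}_T$ is $TV_1(s_1)$ minus the expected total reward of all units.

### 2.3 Assumptions

**Low Rank.** We are given a finite class $\Psi$ of maps from pairs to $\mathbb R^d$. Call $(r',P')$ a *model* if its optimal $Q$-functions are at most 1 and, for each $m$, some $\psi\in\Psi$ makes $r'_m$ and all the functions $P'_m(s'\mid\cdot)$ linear in $\psi$.

**Assumption 1.** The true $(r,P)$ is a model. We denote its stage-$m$ feature map by $\psi^*_m$.

This covers linear MDPs ($|\Psi|=1$), sparse linear MDPs with many candidate covariates, and block MDPs with a finite decoder class. It is stronger than linearity of the $Q$-functions alone. That weaker assumption can require exponentially many units even without delay (Weisz et al., 2022).

We use the following fact repeatedly.

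**Lemma 1** (Awerbuch and Kleinberg, 2008). *Every finite set of vectors contains a basis of its span in which all members of the set have coordinates in $[-1,1]$.*

When $\Psi=\{\psi\}$, we express $\psi$ in such a basis at each stage. Then $\|\psi\|_\infty\le1$, and if $|v^\top\psi|\le c$ on all pairs of a stage, then $\|v\|_\infty\le c$.

**Margin and Diversity.** The next assumption is used only in Theorem 2(b). Fix an optimal regime $\pi^*$. Let $\Delta_m(s)$ be the least value of $V_m(s)-Q_m(s,a)$ over arms with $\psi(s,a)\ne\psi(s,\pi^*(s))$, or $\infty$ if there are none.

**Assumption 2.** There are $\alpha>0$, $\gamma\ge1$ and $\phi>0$ such that, for all regimes $\pi$, stages $m$ and $x>0$,

$$\mathbb P^\pi(\Delta_m(S_m)\le x)\le\gamma x^\alpha,\qquad \mathbb E^{\pi^*}[\psi(Z_m)\psi(Z_m)^\top]\succeq\phi I.$$

## 3 Algorithm

The algorithm enrolls $W\le M$ consecutive cohorts of $N$ units and ends after $\tau=M+W-1$ periods. In period $t$, the occupied stages form the interval $J_t=\{t-w+1:w\in[W]\}\cap[M]$. Given a target accuracy $\varepsilon\in(0,1)$, set

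$$B=dM^2,\qquad\Gamma=25dKM^3,\qquad\theta=\Big(\frac{\varepsilon}{8M}\Big)^4\Gamma^{-5\tau/W},\qquad\zeta=\frac{\theta^4}{12dK}.$$

### 3.1 Test Functions and Consistent Models

Let $\mathcal G_m$ be the convex hull of the indicators $\mathbb I\{u(\psi(z),\psi'(z))>0\}$ on stage-$m$ pairs, where $\psi,\psi'\in\Psi$ and $u$ is a polynomial of degree at most two. Let $\mathcal F_m=\{\max_ag(\cdot,a):g\in\mathcal G_m\}$ and $\mathcal F_{M+1}=\{0\}$. Let $\mathcal H(\psi,\psi')$ be the span of the coordinate functions of $\psi$ and $\psi'$.

*Batch* $(w,m)$ is the data $(Z_i,R_i,S'_i)_{i\in[N]}$ of cohort $w$ at stage $m$, with $Z_i=(S_i,A_i)$. Write $\hat{\mathbb E}$ for the average over the batch and $\|h\|_{w,m}^2=\hat{\mathbb E}h(Z)^2$. A model $(r',P')$ is *consistent* with the batch if

$$\big|\hat{\mathbb E}\,h(Z)(f(S')-P'_mf(Z))\big|\le\zeta\|h\|_{w,m},\qquad\big|\hat{\mathbb E}\,h(Z)(R-r'_m(Z))\big|\le\zeta\|h\|_{w,m}$$

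for all $f\in\mathcal F_{m+1}$, $\psi,\psi'\in\Psi$ and $h\in\mathcal H(\psi,\psi')$. The pairs *covered* by the batch at level $\lambda$ are

$$\mathcal C^{w,m}_\lambda(\psi,\psi')=\{z:\lambda h(z)^2\le\|h\|^2_{w,m}\text{ for all }h\in\mathcal H(\psi,\psi')\}.$$

We abbreviate $\mathcal C_\lambda^{w,m}(\psi,\psi)$ to $\mathcal C_\lambda^{w,m}(\psi)$.

### 3.2 The Planning Network

The algorithm maintains a growing network with $M$ layers. A *node* $x=(s,v)$ in layer $m$ is a state $s\in\mathcal S_m$ with a cohort tag $v$, and it has a weight $b(x)>0$. A *move* $y=(x,a)$ is a node with an arm, and we put $b(y)=b(x)$. Functions of states and pairs are evaluated at nodes and moves by dropping the tag.

Each move starts *open* and may later be *closed*. A closed move in layer $m<M$ has a distribution $\hat P(\cdot\mid y)\le b$ on layer $m+1$. Weights and distributions never change once set. Initially there is one node, $(s_1,1)$, of weight 1.

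A *route* $\nu$ is a unit flow from the initial node to the open moves. It consists of nonnegative numbers with $\nu((s_1,1))=1$ and

$$\nu(x)=\sum_a\nu(x,a),\qquad\nu(y)=\sum_{x'}\nu(y,x')\ \text{ for closed }y,\qquad\nu(x')=\sum_{y\text{ closed}}\nu(y,x'),$$

where $x'$ ranges over non-initial nodes and $\nu(y,x')=0$ unless $\hat P(x'\mid y)>0$. In particular, closed moves in layer $M$ carry no flow. The routes form a polytope.

A route describes a Markov walk that picks arm $a$ with probability $\nu(x,a)/\nu(x)$ and has transitions $P^\nu(x'\mid y)=\nu(y,x')/\nu(y)$. We charge it for departing from $\hat P$:

$$k_j(\nu)=\sum_{y\text{ closed in layer }j}\nu(y)\,\mathrm{KL}\big(P^\nu(\cdot\mid y)\,\|\,\hat P(\cdot\mid y)\big),\qquad\kappa_t(\nu)=\sum_{j\in J_t}\big(k_{j-1}(\nu)+k_j(\nu)\big),$$

with $k_0=k_M=0$. These functions are nonnegative, continuous and convex.

The cohorts are represented by a measure $\mu$ on the nodes of the layers in $J_t$. A *plan* is a measure $q$ on the moves of these layers with $\sum_aq(x,a)=\mu(x)$. Write $q\hat P=\sum_{y\text{ closed}}q(y)\hat P(\cdot\mid y)$, omitting layer $M$, and

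$$\mathcal L(\rho,\rho')=\sum_y\rho(y)\log\frac{\rho'(y)}{\theta b(y)}$$

for measures on nodes or on moves. Let $\nu_j$ be the restriction of $\nu$ to the nodes of layer $j$, with $\nu_{M+1}=0$. Let $\chi$ be its restriction to the open moves of the layers in $J_t$. Define

$$G_t(q,\nu)=\sum_{j\in J_t}\mathcal L(\nu_{j+1},\,q\hat P+\theta b)+\mathcal L(\chi,\,q+\theta b),\qquad H_t=G_t+\kappa_t+2\sum_{u<t}\kappa_u.$$

### 3.3 Running the Algorithm

**Algorithm 1 (StaggeredDTR).** For $t=1,\dots,\tau$:

1. **Admit.** If $t\le W$, admit cohort $t$ and set $\mu=1$ on the initial node.
2. **Plan.** Choose a plan $q$ maximizing $\min_\nu H_t(q,\nu)$. If there is no route, choose any plan.
3. **Match.** For each cohort in treatment, at stage $m$ with states $S_1,\dots,S_N$, choose distributions $\pi_i$ on $[K]$ minimizing
$$\max_{g\in\mathcal G_m}\Big[q_m(g)-\frac1N\sum_{i,a}\pi_i(a)g(S_i,a)\Big],$$
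where $q_m$ is the layer-$m$ part of $q$. Draw the arms independently from $\bar\pi_i=(1-\theta)\pi_i+\theta\,\mathrm{Unif}[K]$.
4. **Fit.** For each new batch $(w,m)$, pick a consistent model. Denote its stage-$m$ kernel and feature map by $P^w_m$ and $\psi^w_m$. If $m<M$, add to layer $m+1$ those nodes $(s',w)$ for which
$$b((s',w))=\max\{P^w_m(s'\mid z):z\in\mathcal C^{w,m}_\theta(\psi^w_m)\}$$
is positive.
5. **Close.** For each new batch $(w,m)$, consider each open move $y=((s,v),a)$ in layer $m$ with $v\le w$, and write $z=(s,a)$. Close it if
$$z\in\mathcal C^{w,m}_\theta(\psi^w_m)\quad\text{and}\quad|P^w_mf(z)-P^v_mf(z)|\le2\theta\ \text{ for all }f\in\mathcal F_{m+1}.$$
In that case, if $m<M$, set $\hat P((s',w)\mid y)=P^w_m(s'\mid z)$.
6. **Advance.** In the updated network, set $\mu=q\hat P+\theta b$ on each layer $j+1\le M$ with $j\in J_t$.

Return the optimal regime of any model consistent with all batches. If a required consistent model does not exist, proceed arbitrarily.

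### 3.4 Explaining the Algorithm

For intuition, suppose the network is a tree with at most $\Gamma$ unexplored leaves. At each branching, split the units in proportion to the number of such leaves below. Fix a path to one leaf and add up the logarithms of the cohort masses along it.

A single cohort can lose a large factor many times. Within one period, however, the splitting ratios along the path telescope, so all the cohorts together lose only $\log\Gamma$. Each new cohort adds $\log(1/\theta)$ to the sum. A cohort that arrives at an unexplored leaf with mass well above $\theta$ explores it and continues. An unexplored path can therefore survive to the end only if $W\log(1/\theta)\lesssim\tau\log\Gamma$. The game in Step 2 extends this accounting to stochastic networks, and the extra mass $\theta b$ keeps every term nonnegative.

The remaining difficulty is that the network is learned. Its kernels need not be close to the truth in total variation, and they may be wrong on some pairs altogether. Step 3 therefore matches test functions on the actual units. Step 5 accepts a kernel only if real data cover it and it agrees with the model responsible for the node's tag. Coverage is never inferred from planned mass, so errors add across stages instead of multiplying.

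## 4 Theoretical Guarantees

**Theorem 1.** *Suppose Assumption 1 holds. Let $W\in[M]$ and $\varepsilon,\delta\in(0,1)$, and let*

$$N\ge N_0:=(dKM)^{CM/W}\,\varepsilon^{-C}\log(2|\Psi|/\delta).$$

*Algorithm 1 ends after $M+W-1$ periods. With probability at least $1-\delta$, the true model is consistent with all batches, and the optimal regime of every model consistent with all batches is $\varepsilon$-optimal.*

Taking $W=\lceil\eta M\rceil$ gives a trial shorter than $(1+\eta)M$ periods, of polynomial size for each fixed $\eta\in(0,1]$. No reachability, gap or diversity condition is needed.

**Theorem 2.** *Suppose Assumption 1 holds with $|\Psi|=1$, and let $\eta\in(0,1]$. For all $N$ and $T$:*

*(a) There is a design with*

$$\mathrm{Reg}_T\le(1+\eta)D+CdM\sqrt T\log(2dMT)+(dKM)^{C/\eta}\log^C(3T).$$

*(b) If Assumption 2 also holds, with known constants, there is a design with*

$$\mathrm{Reg}_T\le(1+\eta)D+\tilde O\big(T^{\max\{1-\alpha,\,0\}/2}\big).$$

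*For fixed $\eta$ and $\alpha$, the factor hidden in (b) is polynomial in $d,K,M,\gamma,1/\phi$ and $\log T$. It does not depend on $D$.*

For the lower bounds, say that a design *succeeds* on a class if, on each member, it returns a $1/4$-optimal regime with probability at least $3/4$. Enrollment may be adaptive and may continue until the design stops.

**Theorem 3.** *Let $K=2$. In (a)–(c), the bound holds on a class of deterministic models with one known feature map of dimension $d$.*

*(a) Let $d\ge3$ and $\log_2d\le W\le M/8$. A design with at most $n$ units that succeeds within $M+W-1$ periods has $n\ge\frac14(d/2)^{M/(4W)}$.*

*(b) Let $1\le k<M$ and $2^k\le d$. Every design has worst-case regret at least $(1-2^{-k})\min\{T,\,(1-k/M)D\}$.*

*(c) Let $d=4$ and $M\ge4\lceil\log_2(4nM)\rceil$. A design with at most $n$ units that fixes each unit's regime at entry needs $\Omega(M^2/\log(nM))$ periods to succeed. With $n=T$, its worst-case regret is $\Omega(\min\{T,\,MD/\log(TM)\})$.*

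*(d) For $M$ and $n$ as in (c), there is a class of deterministic processes, without a rank restriction, whose members can be identified from $M$ units treated one after another, but on which every design with at most $n$ units needs $\Omega(M^2/\log(nM))$ periods to succeed.*

Suppose $K$, $M$ and $\log|\Psi|$ are polynomial in $d$, the accuracy is $1/4$, and $\log_2d\le W\le M/8$. Theorems 1 and 3(a) then determine the worst-case size of a trial lasting $M+W-1$ periods as $d^{\Theta(M/W)}$. By Theorem 3(b), the coefficient $1+\eta$ in Theorem 2 cannot be replaced by any universal constant below 1.

## 5 Conclusions and Future Directions

In low-rank models, adaptive exploration needs hardly more calendar time than following one patient, even when the features must be learned as well. With known features, the worst-case regret due to delay is essentially that of the patients who enter before the first one finishes.

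Our guarantees are statistical. The universal exponents are large, and we do not claim computational efficiency. It remains open to treat random gaps between stages, to obtain $\varepsilon^{-2}$ dependence within the same duration, and to extend Theorem 2 to unknown features.

# Appendices

## A Upper Bound Analysis

We state the intermediate results and deduce Theorem 1 from them. Their proofs are in Appendix B.1.

### A.1 Concentration

**Lemma 2.** *Fix a stage $m$ and $\psi,\psi'\in\Psi$.*

*(a) Every $[0,1]$-valued function linear in $\psi$ belongs to $\mathcal G_m$.*

*(b) For any positive semidefinite quadratic form $A$ on $\mathcal H(\psi,\psi')$, the indicator of the complement of $\{z:h(z)^2\le A(h)\text{ for all }h\}$ belongs to $\mathcal G_m$.*

*(c) At most a fraction $2d\lambda$ of the pairs in batch $(w,m)$ lie outside $\mathcal C^{w,m}_\lambda(\psi,\psi')$.*

*(d) Suppose models $(r',P')$ and $(r'',P'')$ have stage-$m$ features $\psi,\psi'$ and are consistent with batch $(w,m)$. Let $h=r'_m-r''_m$, or $h=(P'_m-P''_m)f$ with $f\in\mathcal F_{m+1}$. Then $\|h\|_{w,m}\le2\zeta$, and $|h|\le\theta$ on $\mathcal C^{w,m}_\zeta(\psi,\psi')$.*

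Let $\Omega$ be the event that, for every batch $(w,m)$, the true model is consistent and

$$\Big|\hat{\mathbb E}g(Z)-\frac1N\sum_{i,a}\bar\pi_i(a)g(S_i,a)\Big|\le\zeta,\qquad\big|\hat{\mathbb E}f(S')-\hat{\mathbb E}P_mf(Z)\big|\le\zeta\tag{2}$$

for all $g\in\mathcal G_m$ and $f\in\mathcal F_{m+1}$.

**Proposition 1.** *If $N\ge N_0$, then $\mathbb P(\Omega)\ge1-\delta$.*

### A.2 Accuracy of the Network

**Proposition 2.** *On $\Omega$, the nodes of layer $m$ with tag $v$ have total weight at most $d$. For any $\psi,\psi'\in\Psi$, those among them with $(s,a)\notin\mathcal C^{v,m}_\zeta(\psi,\psi')$ for some $a$ have total weight at most $d\theta$.*

All nodes together therefore weigh at most $1+(M-1)Wd\le B$.

Call a node $(s,v)$ of layer $m$ *unreliable* if $(s,a)\notin\mathcal C_\zeta^{v,m}(\psi^v_m,\psi^*_m)$ for some $a$. The unreliable nodes of a layer weigh at most $dM\theta$. At every other node, Lemma 2(d) and the closing rule give, for all $f\in\mathcal F_{m+1}$,

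$$|P^v_mf-P_mf|\le\theta\ \text{ on every move},\qquad|\hat Pf-P_mf|\le3\theta\ \text{ on every closed move}.\tag{3}$$

**Proposition 3.** *On $\Omega$, in every period, the plan $q$ gives mass at most $24dM^3\theta$ to the moves that remain open after Step 5.*

### A.3 Exhausting the Open Moves

Consider a walk in the final network that starts at the initial node, follows $\hat P$, and stops when it takes an open move or completes layer $M$. Let $p$ be the largest probability, over all ways of choosing arms, that it takes an open move.

**Proposition 4.** *On $\Omega$, we have $p\le\theta^{1/4}\Gamma^{5\tau/(4W)}=\varepsilon/(8M)$.*

### A.4 Proof of Theorem 1

Work on $\Omega$. Let $(r',P')$ be consistent with all batches, with features $\psi'_m$ and optimal value functions $Q',V'$. For a fixed $m$, define

$$\mathcal C=\Big\{z:\zeta h(z)^2\le\sum_{v=1}^W\|h\|_{v,m}^2\text{ for all }h\in\mathcal H(\psi'_m,\psi^*_m)\Big\}.$$

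Lemma 2(a) gives $V'_{m+1}\in\mathcal F_{m+1}$. By Lemma 2(d) and $4W\zeta\le\theta^2$, the function $\mathcal E_m=(r'_m-r_m)+(P'_m-P_m)V'_{m+1}$ satisfies $|\mathcal E_m|\le2\theta$ on $\mathcal C$. Elsewhere $|\mathcal E_m|\le2$.

Put $u_m(s)=\max_a\mathbb I\{(s,a)\notin\mathcal C\}$ and $u_j=\max_aP_ju_{j+1}(\cdot,a)$ for $j<m$. Then $u_1(s_1)=\max_\pi\mathbb P^\pi(Z_m\notin\mathcal C)$, and $u_j\in\mathcal F_j$ by Lemma 2(a,b). Since $\mathcal C$ contains each $\mathcal C^{v,m}_\zeta(\psi'_m,\psi^*_m)$, Proposition 2 shows that the layer-$m$ nodes with $u_m=1$ weigh at most $dM\theta$.

Run the network walk up to layer $m$, using the maximizing arms in the definition of $u_j$. Let $\rho_j$ be its sub-probability law in layer $j$, and note that $\rho_j\le b$. By (3), for $j<m$,

$$\rho_j(u_j)\le\rho_{j+1}(u_{j+1})+3\theta+dM\theta+\mathbb P(\text{open move in layer }j).$$

Summing gives $u_1(s_1)\le p+4dM^2\theta$. Hence every regime satisfies

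$$\sum_m\mathbb E^\pi|\mathcal E_m(Z_m)|\le2M(p+5dM^2\theta).$$

Apply (1) to $\pi^*$, using $V'_m\ge Q'_m$, and to the greedy regime $\pi'$ of $Q'$, for which equality holds. This yields

$$V_1(s_1)-V^{\pi'}\le4Mp+20dM^3\theta\le\varepsilon$$

by Proposition 4 and the choice of $\theta$. Proposition 1 completes the proof. ∎

## B Omitted Proofs

### B.1 Proofs in Appendix A

**Proof of Lemma 2.** (a) Write $g=\int_0^1\mathbb I\{g>u\}\,du$. On a finite domain this is a finite convex combination.

(b) Put $\mathbf x=(\psi(z),\psi'(z))$, and regard $A$ as a matrix acting on coefficient vectors. The set in question is $\{\mathbf x\in\operatorname{range}A,\ \mathbf x^\top A^+\mathbf x\le1\}$. On a finite domain it equals $\{\mathbf x^\top(A^++c\Pi)\mathbf x\le1\}$ for large $c$, where $\Pi$ projects onto $\ker A$.

(c) Here $A=\hat{\mathbb E}\mathbf x\mathbf x^\top/\lambda$. All observed $\mathbf x$ lie in its range, and $\hat{\mathbb E}\mathbf x^\top A^+\mathbf x\le2d\lambda$. Apply Markov's inequality.

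(d) The function $h$ lies in $\mathcal H(\psi,\psi')$. Subtracting the two consistency conditions for this $h$ gives $\|h\|_{w,m}^2\le2\zeta\|h\|_{w,m}$. On the covered set, $|h|\le2\sqrt\zeta\le\theta$. ∎

**Proof of Proposition 1.** We use standard inequalities for empirical processes (Boucheron et al., 2013). Quadratic thresholds on $\mathbb R^{2d}$ have VC dimension at most $6d^2$. The indicators generating $\mathcal G_m$ therefore have at most $L=|\Psi|^2(N+1)^{6d^2}$ patterns on $N$ points.

Let $u\in\mathbb R^N$ be a unit vector and let $\sigma_i$ be independent uniform signs. Massart's lemma gives $\mathbb E\sup_g\sum_i\sigma_i|u_i|g(z_i)\le\sqrt{2\log L}$, and taking the convex hull does not change the supremum. The identity $\max(x,x')=(x+x'+|x-x'|)/2$ and the contraction inequality bound the corresponding quantity for $\mathcal F_m$ by $K\sqrt{2\log L}$.

By symmetrization and McDiarmid's inequality, for independent $X_i$ and for either class,

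$$\sup_f\Big|\sum_iu_i\big(f(X_i)-\mathbb Ef(X_i)\big)\Big|\le\beta_0:=2K\sqrt{2\log L}+\sqrt{\log(2/\delta')}$$

with probability at least $1-\delta'$. Hoeffding's inequality gives the same bound for rewards.

Conditionally on the past, the arms in a batch are independent. Conditionally also on the arms, the outcomes are independent. Taking $u_i=N^{-1/2}$ gives (2) with tolerance $\beta_0/\sqrt N$. Next, for each $\psi,\psi'$, let $u$ range over an orthonormal basis of $\{(h(Z_i))_i:h\in\mathcal H(\psi,\psi')\}$. This gives consistency with tolerance $\beta_0\sqrt{2d/N}$.

There are at most $6dM^2|\Psi|^2$ applications in all, so take $\delta'$ to be $\delta$ divided by this number. Since $\tau<2M$, the requirement $N\ge2d\beta_0^2/\zeta^2$ holds for $N\ge N_0$. ∎

**Proof of Proposition 2.** Let $g$ indicate the complement of $\mathcal C^{v,m}_\zeta(\psi,\psi')$, and let $f=\max_ag(\cdot,a)\in\mathcal F_m$. Every arm is drawn with probability at least $\theta/K$. Thus (2) and Lemma 2(c) give, in batch $(v,m)$,

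$$\frac\theta K\,\hat{\mathbb E}f(S)\le(2d+1)\zeta,\qquad\text{so}\qquad\hat{\mathbb E}f(S)\le\theta^3/4.$$

If $m=1$, this forces $f(s_1)=0$, and both claims follow.

For $m>1$, put $h=P^v_{m-1}f$. The next states in batch $(v,m-1)$ are the states in batch $(v,m)$. Consistency and Cauchy–Schwarz therefore give $\|h\|_{v,m-1}\le\theta^{3/2}/2+\zeta\le\theta^{3/2}$. Hence $h\le\theta$ on $\mathcal C^{v,m-1}_\theta(\psi^v_{m-1})$.

Apply Lemma 1 to the rows of $P^v_{m-1}$ indexed by this set. It gives at most $d$ pairs $z_l$ in the set such that $b((\cdot,v))\le\sum_lP^v_{m-1}(\cdot\mid z_l)$. Integrating the functions $1$ and $f$ proves the two claims. ∎

**Proof of Proposition 3.** By Step 6, each cohort's measure has mass at most $1+\theta B\le2$. Since $\hat P\le b$, it also satisfies $\mu\le(1+\theta B+\theta)b\le2b$. It therefore gives mass at most $2dM\theta$ to unreliable nodes.

Fix a cohort $w$, and let $\mu_m$ and $q_m$ be its measure and plan at stage $m$. We prove by induction that

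$$\mu_m(f)\le\hat{\mathbb E}f(S)+\xi_m\quad\text{for all }f\in\mathcal F_m,\qquad\xi_m=12dM(m-1)\theta.\tag{4}$$

This is immediate for $m=1$. Assume it for $m$.

For each $g\in\mathcal G_m$ we have $q_m(g)\le\mu_m(\max_ag)$. Giving each unit an arm that maximizes $g$ thus makes the bracket in Step 3 at most $\xi_m$. The bracket is affine in each argument, so by the minimax theorem one assignment achieves this for all $g$. Uniform mixing costs at most $\theta$, and sampling costs at most $\zeta\le\theta$. Hence

$$q_m(g)\le\hat{\mathbb E}g(Z)+\xi_m+2\theta\quad\text{for all }g\in\mathcal G_m.\tag{5}$$

For $f\in\mathcal F_{m+1}$, Lemma 2(a) gives $P_mf\in\mathcal G_m$. Using (3), the bound on unreliable nodes, and the fact that a layer weighs at most $dM$, we obtain

$$\mu_{m+1}(f)\le q_m(P_mf)+6\theta+2dM\theta+dM\theta\le\hat{\mathbb E}f(S')+\xi_m+(9+3dM)\theta.$$

The second inequality uses (5) and (2). This proves (4) for $m+1$.

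The plan $q_m$ is supported on nodes with tags $v\le w$. By (3) and Lemma 2(d), a move at such a node can remain open only in three cases:

- Its node is unreliable.
- Its pair lies outside $\mathcal C^{w,m}_\theta(\psi^w_m)$.
- Its pair lies outside $\mathcal C^{w,m}_\zeta(\psi^w_m,\psi^*_m)$.

By (5) and Lemma 2(b,c), their total mass is at most $2dM\theta+2(2d\theta+\xi_m+2\theta)\le24dM^2\theta$. Sum over at most $M$ cohorts. ∎

**Proof of Proposition 4.** Assume $p>0$, since otherwise there is nothing to prove. Let $p(x)$ be the largest probability of taking an open move when starting from $x$ in the final network. The optimal walk, conditioned on taking an open move, is a route with $P^\nu(x'\mid x,a)=\hat P(x'\mid x,a)p(x')/p(x)$. Its costs telescope:

$$\sum_jk_j(\nu)=\log(1/p).\tag{6}$$

Any route $\nu'$ of a later network has a *truncation* $\nu$ in an earlier one, obtained by stopping its walk at the first move that was open at that time. The truncation satisfies $\nu\le\nu'$ and $k_j(\nu)\le k_j(\nu')$. In particular, routes exist in every period.

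Using the network and the measure $\mu$ just after Step 1 of period $t$, define

$$F_t(\nu)=\sum_{j\in J_t}\mathcal L(\nu_j,\mu),\qquad\Phi_t=\min_\nu\Big[F_t(\nu)+2\sum_{u<t}\kappa_u(\nu)\Big].$$

Define $\Phi_{\tau+1}$ in the final network, with $F_{\tau+1}=0$. We show that this potential loses at most $5\log\Gamma$ per period.

*Step I. Entropy inequalities.* By definition,

$$\mathcal L(\rho,\rho')=\mathrm{KL}(\rho\|b)-\mathrm{KL}(\rho\|\rho'/\theta).\tag{7}$$

For measures $\rho,\rho'$ on closed moves before layer $M$, the log-sum inequality gives

$$\mathrm{KL}(\rho P^\nu\|\rho'\hat P)\le\mathrm{KL}(\rho\|\rho')+\sum_y\rho(y)\,\mathrm{KL}\big(P^\nu(\cdot\mid y)\|\hat P(\cdot\mid y)\big).\tag{8}$$

Since $\Gamma\ge e$, it also gives, for any measures,

$$\mathrm{KL}(\rho\|\rho')\ge-\log\Gamma\quad\text{if }|\rho|\le1\text{ and }|\rho'|\le\Gamma.\tag{9}$$

We claim that every route satisfies

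$$\mathrm{KL}(\nu_j\|b)\le k_{j-1}(\nu),\qquad\mathrm{KL}(\chi\|b)\le1+\sum_{j\in J_t}k_{j-1}(\nu).\tag{10}$$

Let $\rho_j=\sum_y\nu(y)\hat P(\cdot\mid y)$, summed over the closed moves of layer $j-1$, and let $\rho_1=\nu_1$. Then $\rho_j\le b$ and $|\rho_j|=|\nu_j|$. By (8), $\mathrm{KL}(\nu_j\|\rho_j)\le k_{j-1}(\nu)$, which proves the first claim.

For a move $y$ at a node $x$ of layer $j$, we have $\log(\chi(y)/b(y))\le1+\log^+(\nu(x)/(e\rho_j(x)))$. The inequality $u\log^+(u/e)\le u\log u-u+1$ gives

$$\sum_x\nu_j(x)\log^+\frac{\nu_j(x)}{e\rho_j(x)}\le\mathrm{KL}(\nu_j\|\rho_j).$$

Together with $|\chi|\le1$, this proves the second claim.

*Step II. A good plan exists.* Fix a route $\nu$, and let $q$ split $\mu(x)$ among the arms in the same proportions as $\nu$ does. Where $\nu(x)=0$, split arbitrarily. Let $\chi_j$ be the layer-$j$ part of $\chi$. Applying (8) to the closed moves gives, for $j\in J_t$,

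$$\mathrm{KL}(\nu_{j+1}\|q\hat P/\theta)+\mathrm{KL}(\chi_j\|q/\theta)\le\mathrm{KL}(\nu_j\|\mu/\theta)+k_j(\nu).$$

Drop the added terms $\theta b$ in $G_t$ and use (7). The terms $\mathrm{KL}(\nu_j\|b)$ telescope over the interval $J_t=\{j_0,\dots,j_1\}$, leaving

$$G_t(q,\nu)-F_t(\nu)\ge\mathrm{KL}(\nu_{j_1+1}\|b)+\mathrm{KL}(\chi\|b)-\mathrm{KL}(\nu_{j_0}\|b)-\sum_{j\in J_t}k_j(\nu).$$

We have $|\nu_{j_1+1}|+|\chi|\le1$, and all nodes and moves together weigh at most $(K+1)B\le\Gamma$. By (9) and (10), the right side is at least $-\log\Gamma-\kappa_t(\nu)$.

Thus $\min_\nu\max_qH_t\ge\Phi_t-\log\Gamma$. The function $H_t$ is continuous, concave in $q$ and convex in $\nu$, and both arguments range over polytopes. By the minimax theorem, the plan chosen by the algorithm satisfies

$$H_t(q,\nu)\ge\Phi_t-\log\Gamma\quad\text{for every route }\nu.\tag{11}$$

*Step III. The network update.* Let $\mu'$ be the measure after Step 6. Take any route $\nu'$ of the updated network, and let $\nu$ be its truncation in the network before the update. Split the corresponding measure $\chi$ as $\chi^o+\chi^c$, according to whether a move stays open or is newly closed. Put $\bar q=q+\theta b$.

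By Proposition 3, $\bar q/\theta$ has mass at most $24dM^3+KB\le\Gamma$ on the moves that stay open. Hence (9) gives

$$-\mathrm{KL}(\chi^o\|\bar q/\theta)\le\log\Gamma.$$

The measure $\chi^c$ vanishes in layer $M$, because $\nu'$ is a route. Put $\omega=\chi^cP^{\nu'}$. Since $\hat P\le b$ and $\mu'\ge\theta b$, on each layer $j+1\le M$ with $j\in J_t$ we have

$$\sum_{y\text{ newly closed}}\bar q(y)\hat P(\cdot\mid y)\le\mu'+\theta KB\,b\le\Gamma\mu'.$$

Therefore (8), followed by (7) and (9), gives

$$-\mathrm{KL}(\chi^c\|\bar q/\theta)\le-\mathrm{KL}(\omega\|\Gamma\mu'/\theta)+\sum_{j\in J_t}k_j(\nu')\le\mathcal L(\omega,\mu')+2\log\Gamma+\sum_{j\in J_t}k_j(\nu').$$

Combining the bounds for $\chi^o$ and $\chi^c$ with (7) and (10),

$$\mathcal L(\chi,\bar q)\le\mathcal L(\omega,\mu')+\kappa_t(\nu')+4\log\Gamma.$$

In layer $j+1$ we have $\nu_{j+1}+\omega\le\nu'_{j+1}$. Indeed, the first term counts walks not yet truncated, and the second counts walks truncated at the preceding move. Moreover, $\log(\mu'/(\theta b))\ge0$, and $\mu'$ dominates the measure $q\hat P+\theta b$ computed before the update. It follows that

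$$G_t(q,\nu)\le\sum_{j\in J_t}\mathcal L(\nu'_{j+1},\mu')+\kappa_t(\nu')+4\log\Gamma.\tag{12}$$

*Step IV. Summing over periods.* Admitting a cohort adds exactly $\log(1/\theta)$ to $F$, for every route. By (11), (12) and $\kappa_u(\nu)\le\kappa_u(\nu')$,

$$\Phi_{t+1}\ge\Phi_t-5\log\Gamma+\mathbb I\{t<W\}\log(1/\theta),\qquad\Phi_1=\log(1/\theta).$$

Each layer is occupied in exactly $W$ periods, so (6) gives $\Phi_{\tau+1}\le4W\log(1/p)$. Hence

$$W\log(1/\theta)-5\tau\log\Gamma\le4W\log(1/p),$$

which is the claim. ∎

### B.2 Proof of Theorem 2

**The design.** Set $W=\lceil\eta M/2\rceil$, $\delta=1/(2T)$ and $\varepsilon=\eta/(2dM\log_2(1+T))$.

If $N\ge N_0$, run Algorithm 1 on the first $W$ cohorts, and treat the other units entering by period $\tau$ arbitrarily. This costs at most $N\tau\le(1+\eta/2)D$, and if no units remain we are done. Let $\mathcal M_0$ be the set of models consistent with all batches. If $N<N_0$, skip this phase and let $\mathcal M_0$ contain all models.

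Number the remaining units $i=1,2,\dots$ in order of entry. When unit $i$ enters, all units $l\le i-D$ have finished. Put $\psi_{l,m}=\psi(Z_{l,m})$ and $\Lambda_{m,i}=I+\sum_{l\le i}\psi_{l,m}\psi_{l,m}^\top$, with $\Lambda_{m,i}=I$ for $i\le0$. Consider the models in $\mathcal M_0$ whose optimal value functions satisfy, for all $m$,

$$\Big\|\sum_{l\le i-D}\psi_{l,m}\big(R_{l,m}+V'_{m+1}(S_{l,m+1})-Q'_m(Z_{l,m})\big)\Big\|_{\Lambda_{m,i-D}^{-1}}\le\beta:=C\sqrt{d\log(2dMT)}.\tag{13}$$

Unit $i$ follows the optimal regime $\pi_i$ of the one with the largest $V'_1(s_1)$, or any regime if there is none.

**Part (a).** Reveal complete trajectories in the order of the units. Let $\mathbb E_i$ condition on those preceding unit $i$, and put $\ell_i=V_1(s_1)-V^{\pi_i}$.

We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11). Let $\psi_l$ be predictable, let $e_l$ be conditionally 1-sub-Gaussian, and let $\Lambda_n=I+\sum_{l\le n}\psi_l\psi_l^\top$. With probability at least $1-\delta'$, for all $n$,

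$$\Big\|\sum_{l\le n}\psi_le_l\Big\|^2_{\Lambda_n^{-1}}\le\log\det\Lambda_n+2\log(1/\delta').$$

Deterministically, $\sum_{l\le n}\min\{1,\|\psi_l\|^2_{\Lambda_{l-1}^{-1}}\}\le2\log\det\Lambda_n$. In our coordinates, $\det\Lambda_{m,n}\le(1+T)^d$.

Every $V'_{m+1}$ is $[0,1]$-valued and has the form $\max_av^\top\psi(\cdot,a)$ with $v\in[-1,1]^d$. Take a $1/(dT)$-net of these coefficients in the maximum norm. Rounding to the net changes each centered residual by at most $2/T$, and thus changes the self-normalized norm by at most 2. A union bound shows that, with probability at least $1-1/T$, inequality (13) with $r_m+P_mV'_{m+1}$ in place of $Q'_m$ holds for all $i$, $m$ and $V'$.

Work on this event and, if Algorithm 1 was run, on the event of Theorem 1. Their failure adds at most 2 to the regret. The true model is then always feasible. For the selected model, write $\mathcal E_m=v^\top\psi$. We have $\|v\|_2\le2\sqrt d$ and $\|(\Lambda-I)v\|_{\Lambda^{-1}}\le2\beta$ for $\Lambda=\Lambda_{m,i-D}$. Hence $\|v\|_\Lambda\le\beta':=2\beta+2\sqrt d$. By optimism and (1),

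$$\ell_i\le\beta'\sum_m\mathbb E_i\min\{1,\|\psi_{i,m}\|_{\Lambda_{m,i-D}^{-1}}\}.\tag{14}$$

Call unit $i$ *stale* if $\det\Lambda_{m,i-1}>2\det\Lambda_{m,i-D}$ for some $m$. Each increment of a log-determinant lies in at most $D$ of these windows, so at most $DMd\log_2(1+T)$ units are stale. If Algorithm 1 was run, each has $\ell_i\le\varepsilon$, for a total of at most $\eta D/2$. Otherwise $D<MN_0$, and their total is absorbed by the last term of the bound.

For every other unit, $\Lambda_{m,i-1}\preceq2\Lambda_{m,i-D}$. By (14), Cauchy–Schwarz and the second cited inequality, their expected total regret is at most $2\beta'M\sqrt{dT\log(1+T)}$. This proves (a).

**Part (b).** Put $x=(\phi/(4dM\gamma))^{1/\alpha}$, and decrease $\varepsilon$ if necessary so that $\varepsilon\le x\phi/(4d)$.

There is $n_0=\tilde O(1)$ such that, with probability $1-O(1/T)$, we have $\sum_{i\le n}\ell_i\le\varepsilon n$ for all $n\ge n_0$. This is immediate if Algorithm 1 was run. Otherwise $D=\tilde O(1)$, and the argument for (a), with Azuma's inequality applied to the conditional expectations in (14), gives $\sum_{i\le n}\ell_i=\tilde O(\sqrt n)$.

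Apply (1) with $Q'=Q$. By Assumption 2 and Markov's inequality, the probability that $\pi_i$ ever picks an arm whose feature differs from that of the optimal arm is at most $M\gamma x^\alpha+\ell_i/x$. Until it does so, its states and features can be coupled to those of $\pi^*$. Since $\|\psi\|_2^2\le d$, for $n\ge n_0$ we get

$$\sum_{i\le n}\mathbb E_i[\psi_{i,m}\psi_{i,m}^\top]\succeq(\phi n/2)I.$$

Apply Azuma's inequality to each entry. After enlarging $n_0=\tilde O(1)$, with probability $1-O(1/T)$ we have $\Lambda_{m,n}\succeq(\phi n/4)I$ for all $m$ and $n\ge n_0$.

For unit $n+D$, it follows that $|\mathcal E_m|\le\beta'\sqrt{4d/(\phi n)}$ everywhere. Backward induction gives $|Q'_m-Q_m|\le e_n:=M\beta'\sqrt{4d/(\phi n)}$. The greedy arm loses at most $2e_n$, and loses nothing unless $\Delta_m\le2e_n$. Hence $\ell_{n+D}\le M\gamma(2e_n)^{1+\alpha}$, which sums to $\tilde O(T^{\max\{1-\alpha,0\}/2})$.

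Finally, the first $D+n_0$ of the remaining units cost at most $\eta D/2+\tilde O(1)$, whether or not Algorithm 1 was run. ∎

### B.3 Proof of Theorem 3

In each construction, arms are bits and the secrets are independent and uniform. A unit that fails a check enters an absorbing state. A unit that passes every check receives reward 1 at stage $M$, and all other rewards are zero.

**Part (a).** Let $k=\lfloor\log_2(d-1)\rfloor$ and $L=\lfloor M/(k+W)\rfloor$. After some initial idle stages, there are $L$ blocks of $k+W$ stages. In each block, the state records the first $k$ arms and holds this string until the last stage of the block. There it is checked against the block's secret and erased.

Each stage has at most $2^k+1\le d$ states. As the feature, use the indicator of the current state at check stages and the indicator of the next state at other stages. This does not depend on the secrets.

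Units entering by period $W$ finish writing their string for a block before any unit is checked in that block. Each therefore passes the first $L-1$ checks with probability $2^{-k(L-1)}$. Only these units can complete stage $M$ by the deadline. If none of them passes those checks, the output is independent of the last secret. A regime has value at least $3/4$ for at most one value of that secret, so

$$3/4\le n2^{-k(L-1)}+1/2.$$

Finally, $2^k\ge d/2$ and $L-1\ge M/(2W)-2\ge M/(4W)$.

**Part (b).** Use a single string, written in the first $k$ stages and checked at stage $M$, with features as in (a). The first $M-k+1$ cohorts finish writing before any reward is observed. Each of their units has expected regret $1-2^{-k}$.

**Part (c).** Let $k=\lceil\log_2(4nM)\rceil$ and $L=\lfloor M/k\rfloor$. Each of the first $Lk$ arms is checked immediately against a secret bit. There are two states per stage, and the feature is the indicator of the pair.

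Group these stages into $L$ blocks of length $k$. Let $t_l$ be the first period in which a surviving unit is checked in block $l$. Everything decided up to that check is independent of the secrets of block $l$ and later blocks. This includes the regimes and random seeds of all units entering by period $t_l$.

With probability at least $1-nL2^{-k}\ge3/4$, for every $l$, none of these units passes block $l$. On this event $t_{l+1}>t_l+lk$ whenever $t_l$ is finite, so $t_L>kL(L-1)/2$. An output produced before $t_L$ is independent of the last block's secret. A design stopping by period $kL(L-1)/2$ therefore returns a $1/4$-optimal regime with probability at most $1/4+2^{-k}<3/4$.

On the same event, every unit entering by that period earns zero. This gives regret at least $\frac34\min\{T,\,NkL(L-1)/2\}$.

**Part (d).** Keep $k$ as in (c), and let $L=\lfloor M/(2k)\rfloor$. The state records the first $Lk$ arms, and the next $Lk$ stages check them one at a time. Each failure reveals the first wrong bit, so $Lk\le M$ successive units identify the secret.

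Define $t_l$ as in (c). With probability at least $3/4$, for every $l$, no unit that finished writing block $l$ by period $t_l$ passes it. A bit is checked $Lk$ periods after it is written, so $t_{l+1}>t_l+Lk$ whenever $t_l$ is finite. Hence $t_L>kL(L-1)=\Omega(M^2/k)$, and the argument in (c) completes the proof. ∎
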